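# Adaptive Stabilisation without Excitation, Matching or a Robustness Margin: A Growth Criterion for Linearly Parameterised Systems with Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discrete-time nonlinear systems with linearly parameterised uncertainty, a measured state, and sub-Gaussian noise that has a non-degenerate Gaussian component. We are given a family of policies, each of which need only work at its own parameter value. There, it must halve a large state with probability tending to one, within polynomial time and overshoot, and its failures must have sub-Gaussian tails. We prove that certainty equivalence with discounted least squares then keeps every moment of the state bounded, provided the growth exponents satisfy a polynomial inequality. This inequality is the Xie–Guo criterion for scalar systems, restricted to an interval set by the instability of the plant. No excitation, matching condition or tolerance to parameter error is required. For at most exponentially unstable systems with polynomially bounded basis functions the inequality always holds, and stochastic Lyapunov functions of rapid, super-polynomial growth suffice. Counterexamples show that no fixed polynomial growth rate suffices, and that the inequality is sharp over this class of systems apart from its boundary case.

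## 1 Introduction

Suppose that every system in a parameterised family can be stabilised when its parameter is known. Adaptive control (AC) asks whether one controller can stabilise them all. For nonlinear stochastic systems in discrete time the answer can be negative, because the state may escape faster than the controller learns.

Exact answers are available when the control can cancel the dynamics in one step. For $X(t+1)=\theta X(t)^b+U(t)+W(t+1)$, Guo [4] showed that the critical exponent is $b=4$. For a sum of unknown multiples of powers $b_1>\dots>b_d$, Xie and Guo [5] found an obstruction in the sign of the polynomial

$$
P(z):=z^{d+1}-(z-1)\sum_{i=1}^d b_i z^{d-i}. \tag{1}
$$

Corresponding sufficiency results were obtained in [6, 7, 8], and an unknown input gain was treated recently in [9]. These results concern scalar plants. Critical conditions for general systems of higher dimension are a long-standing problem; see [10], which treats a fully actuated nonparametric class. Regret bounds for matched uncertainty are given in [11].

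A second line of work replaces structural conditions by a given family of stabilising policies. Karafyllis and Krstić [12] do so for noise-free continuous-time systems, where the relevant parameters can be identified exactly. Siriya, Zhu, Nešić and Pu [1] provide such a framework for discrete-time stochastic systems, extending their linear result [2]. Their global theorem gives high probability bounds under sub-exponential open-loop growth, bounded controls and two further hypotheses:

- *Excitation:* the data are informative in every parameter direction.
- *A robustness margin:* every parameter in a fixed ball around the true one gives a stabilising policy.

Other recent stochastic results include [3], which uses excitation for input-constrained linear systems, and [13], which uses Lipschitz feedback and a finite-gain condition; see also [14].

A margin reduces the problem to learning the parameter to a fixed accuracy. Yet the cancelling policy in Guo's example has no margin when $b>1$, and the margin can also be absent for systems of linear growth. We therefore ask what remains true when excitation and the margin are both removed and no structure is put in their place. Throughout, the state is measured, and the noise is sub-Gaussian with a non-degenerate Gaussian component. We obtain four results.

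Firstly, we give a general stabilisation theorem (Theorem 1). It assumes that the known-parameter loops halve large states with probability tending to one, with polynomial time and overshoot and sub-Gaussian failures. Exponents $b_i$ describe the regressors, and an exponent $\lambda$ describes the instability. If $P>0$ on $[1,\lambda]$, a certainty equivalence controller bounds all moments of the state uniformly in time. The parameter set may be unbounded and non-convex, and the system and policies need only be measurable.

Secondly, we specialise to at most exponentially unstable systems with polynomially bounded basis functions (Corollary 1). Here $\lambda=1$ and the criterion always holds. It is enough that each known-parameter loop has a stochastic Lyapunov function lying between two rescalings of one rapidly growing function, such as $e^r$.

Thirdly, we show that both kinds of hypothesis are needed. For every $p\ge1$, there is a system of linear growth that has a Lyapunov function of order $|x|^p$ at each known parameter and that no adaptive controller stabilises (Theorem 2). Whenever $P$ is negative somewhere in $[1,\lambda]$, there is a system that meets our other assumptions and that no adaptive controller stabilises (Theorem 3). The latter system also has bounded controls, polynomial growth in time and global excitation.

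Finally, we give examples. These include the input-constrained linear system of [1] with an arbitrarily small input bound, and a strict-feedback system with an unmatched term $\theta|x_1|^\beta$ for $1<\beta<2\sqrt3-2$.

Several ingredients are borrowed. Updating the estimate when the state crosses a threshold follows [12], and least squares with forgetting is classical. Lemma 1 uses the method of mixtures as in [15]. A Gaussian change of measure was used in place of smoothness in the episodic setting of [16]. Determinant estimates and Gaussian priors for impossibility proofs go back to [4, 5].

Section 2 describes the controller and the assumptions. Section 3 states the results, Section 4 gives the examples, and Section 5 contains the proofs. Section 6 concludes.

**Notation.** We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. For $G\succ0$, let $|\theta|_G^2:=\operatorname{tr}(\theta^\top G\theta)$. A random vector $W$ is $\sigma^2$-sub-Gaussian if $\mathbb E e^{v^\top W}\le e^{\sigma^2|v|^2/2}$ for all $v$. The letter $C$ denotes constants that may change from line to line.

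## 2 Problem Setup and Framework

### 2.1 Stochastic System and Adaptive Control Framework

As in [1], we consider

$$
X(t+1)=f(X(t),U(t))+\theta_*^\top\psi(X(t),U(t))+W(t+1),\qquad X(0)=x_0. \tag{2}
$$

Here $X(t)\in\mathbb R^n$ is measured and $U(t)\in\mathbb U$. The maps $f$ and $\psi=(\psi_1,\dots,\psi_d)^\top$ are known. The unknown parameter $\theta_*$ belongs to a known set $\Theta\subseteq\mathbb R^{d\times n}$. We write

$$
g_\theta(x,u,w):=f(x,u)+\theta^\top\psi(x,u)+w,\qquad Z(t):=\psi(X(t),U(t)).
$$

The designer supplies the following objects:

- a policy family $\alpha:\mathbb R^n\times\Theta\to\mathbb U$;
- a *gauge* $h:\mathbb R^n\to[1,\infty)$ measuring the size of the state, for example $1+|x|$;
- an exit level $\bar h(r,\vartheta)$ and a time limit $\bar t(r,\vartheta)\in\mathbb N$;
- a function $K:\Theta\to[1,\infty)$ that bounds the constants associated with each parameter.

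A *trial* of $\vartheta$ from a state $x$ with $r=h(x)$ applies $U=\alpha(X,\vartheta)$. Counting time from its start, the trial ends at

$$
T:=\min\{t\ge1:\ h(X(t))\le r/2,\ \text{ or } h(X(t))>\bar h(r,\vartheta),\ \text{ or } t=\bar t(r,\vartheta)\}.
$$

It is *successful* if $h(X(T))\le r/2$.

The controller runs consecutive trials, starting at times $0=t_0<t_1<\cdots$. For a forgetting factor $\rho\in(0,1)$, define

$$
M_j:=\sum_{t=t_j}^{t_{j+1}-1}Z(t)Z(t)^\top,\qquad G_k:=I+\sum_{j<k}\rho^{k-j}M_j,
$$

$$
\hat\theta_k:=\arg\min_{\theta\in\mathbb R^{d\times n}}\Big\{|\theta|^2+\sum_{j<k}\rho^{k-j}\sum_{t=t_j}^{t_{j+1}-1}\big|X(t+1)-g_\theta(X(t),U(t),0)\big|^2\Big\}. \tag{3}
$$

> **Algorithm 1.** For $k=0,1,\dots$:
>
> 1. Compute $G_k$ and $\hat\theta_k$ from (3).
> 2. Choose $\vartheta_k\in\Theta$ for which $|\vartheta-\hat\theta_k|_{G_k}^2+K(\vartheta)$ is within $1$ of its infimum over $\Theta$.
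> 3. Run a trial of $\vartheta_k$ from $X(t_k)$, and let $t_{k+1}$ be the time at which it ends.

Any Borel rule may be used in step 2. One exists: enumerate a countable dense subset of the graph of $K$ and take its first admissible element.

### 2.2 Standing Assumptions

**Assumption 1 (Regularity).** The set $\Theta$ and all the maps above are Borel measurable. There is $\mu\ge1$ such that $|x|\le h(x)^\mu$ and $\bar h(r,\vartheta),\bar t(r,\vartheta)\le K(\vartheta)r^\mu$.

**Assumption 2 (Noise).** We have $W(t)=W'(t)+W''(t)$, where $W'$ and $W''$ are independent i.i.d. sequences and $W'(t)\sim\mathcal N(0,\sigma_0^2I)$ with $\sigma_0>0$. The sum $W(t)$ is $\sigma^2$-sub-Gaussian.

This includes every non-degenerate zero-mean Gaussian noise. Let $\mathbf P_{\vartheta,x}$ denote the law of a trial of $\vartheta$ from $x$ *when the plant parameter is also $\vartheta$*.

**Assumption 3 (Stability at the known parameter).**

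(i) For each $H\ge1$, the quantity

$$
\pi_H(r):=\sup\big\{\mathbf P_{\vartheta,x}\big(h(X(T))>h(x)/2\big):\ K(\vartheta)\le H,\ h(x)\ge r\big\}
$$

tends to zero as $r\to\infty$, with $\sup\emptyset:=0$.

(ii) For all $\vartheta\in\Theta$, all $x$ and all $R\ge K(\vartheta)h(x)$,

$$
\mathbf P_{\vartheta,x}\big(h(X(T))>R\big)\le K(\vartheta)e^{-R^2/K(\vartheta)}.
$$

No rate is required in (i). Neither part says anything about applying a policy to a plant with a different parameter.

**Assumption 4 (Growth exponents).** There are $b_1\ge\dots\ge b_d>0$ and $\lambda\in[1,\infty]$ with the following properties. They hold for every trial of $\vartheta\in\Theta$ from a state of gauge $r$, for every plant parameter $\theta\in\Theta$, and for all noise values.

(i) $\sum_{t<T}\psi_i(X(t),U(t))^2\le K(\vartheta)r^{2b_i}$ for $i=1,\dots,d$.

(ii) If $\lambda<\infty$, then $h(X(T))\le c_\theta\big(K(\vartheta)+\max_{t\le T}|W(t)|\big)^\mu r^\lambda$, where $c_\theta$ depends only on $\theta$.

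The stopping rule limits the state and the duration of a trial, so (i) follows from polynomial bounds on the basis functions along the policies. Part (ii) is optional, since one may take $\lambda=\infty$.

## 3 Main Results

### 3.1 Stability without Excitation or a Margin

Let $P$ be the polynomial (1), formed from the exponents $b=(b_1,\dots,b_d)$ of Assumption 4.

**Theorem 1 (Bounds on all moments).** *Suppose Assumptions 1–4 hold and*

$$
P(z)>0\quad\text{for all real } z\in[1,\lambda]. \tag{4}
$$

*Then there are $\rho_0<1$, depending only on $(b,\lambda)$, and $C_*$, depending only on $(b,\lambda,\mu)$, with the following property. For every $\rho\in[\rho_0,1)$, $\theta_*\in\Theta$ and $p\ge1$, there is $c<\infty$ such that Algorithm 1 gives*

$$
\big(\mathbb E\,h(X(t))^p\big)^{1/p}\le c+c\,h(x_0)^{C_*}\,\mathbf 1\{t<2h(x_0)^{2C_*}\}
$$

*for all $x_0\in\mathbb R^n$ and $t\ge0$.*

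Since $|x|\le h(x)^\mu$, one controller bounds every moment of the state. After a finite transient, the bounds do not depend on $x_0$. Markov's inequality then gives high probability bounds of the form in [1, Corollary 1].

Condition (4) has the following interpretation. Suppose that successive failed trials end at gauges $\exp(z^k)$. Under Gaussian noise, an outcome that is very unlikely for the correct parameter requires a large prediction error, and a large prediction error is informative. The first $k$ failures therefore contribute about $z^k\cdot z/(z-1)$ to $\frac12\ln\det G_k$. The regressors can supply at most about $z^k\sum_i b_iz^{-i}$. Condition (4) says that the supply is too small at every rate of escape the plant permits.

Because $P(1)=1$, condition (4) always holds when $\lambda=1$. This gives a result in terms of Lyapunov functions.

**Corollary 1 (At most exponential instability).** *Let $f,\psi,\alpha,h$ be as in Assumption 1, and let Assumption 2 hold. Let $q>0$, and let $\chi:(0,\infty)\to(0,\infty)$ be non-decreasing, with $\chi(r)\le\exp(r^q)$ for large $r$ and*

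$$
\chi(2r)/\chi(r)\to\infty\quad\text{as } r\to\infty. \tag{5}
$$

*Suppose there are a known Borel function $\kappa:\Theta\to[2,\infty)$ and Borel functions $V_\vartheta$ such that, for all $\theta,\vartheta\in\Theta$ and all $x,w$, with $u=\alpha(x,\vartheta)$ and $\kappa=\kappa(\vartheta)$,*

$$
|\psi(x,u)|\le\kappa h(x)^q,\qquad h(g_\theta(x,u,w))\le\kappa\big((1+|\theta|)h(x)+|w|\big), \tag{6}
$$

$$
\chi(h(x)/\kappa)\le V_\vartheta(x)\le\chi(\kappa h(x)),\qquad \mathbb E\,V_\vartheta(g_\vartheta(x,u,W))\le(1-1/\kappa)V_\vartheta(x)+\kappa. \tag{7}
$$

*Then $\bar h,\bar t,K$ can be chosen so that the conclusion of Theorem 1 holds.*

**Remark 1.** The drift condition in (7) is imposed only at zero parameter error. Compared with [1, Corollary 1], we dispense with excitation, the margin and bounded controls, allow exponential instability, and obtain moments. The hypotheses are not nested, however. We need a Gaussian noise component, the two-sided bound in (7), and the function $\kappa$. We also do not treat plants that are only regionally stabilisable.

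**Remark 2.** A valid $\rho_0$ can be computed from finitely many linear feasibility problems (see Lemma 4). We do not optimise the constants, and step 2 of Algorithm 1 may be non-convex.

### 3.2 Limits of Adaptive Stabilisation

A *controller* is any rule that selects $U(t)\in\mathbb U$ as a Borel function of $X(0),\dots,X(t)$ and an independent random seed. We call (2) *not adaptively stabilisable* if there is $x_0$ such that, for every controller, some $\theta_*\in\Theta$ gives

$$
\mathbb P(|X(t)|\to\infty)\ge1/2.
$$

When $\psi$ does not depend on $u$, *global excitation* in the sense of [1] means that $\mathbb P(|\zeta^\top\psi(x+W)|\ge c)\ge c$ for some $c>0$, all $x$ and all unit vectors $\zeta$.

**Theorem 2 (Polynomial Lyapunov functions do not suffice).** *For every $p\ge1$, there is a system (2) that is not adaptively stabilisable and has all of the following properties:*

- *It has three states, one scalar unknown, bounded $\Theta$ and $\mathbb U$, standard Gaussian noise and global excitation.*
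- *It satisfies (6) and (7) with $h(x)=1+|x|$, $q=1$, a constant $\kappa$, a common Lyapunov function, and $\chi(r)=r^p$.*

Thus (5) cannot be replaced by any fixed lower bound on $\chi(2r)/\chi(r)$. In particular, linear growth and a geometric drift condition in mean square at every known parameter do not imply adaptive stabilisability.

**Theorem 3 (Sharpness of the growth criterion).** *Let $b_1\ge\dots\ge b_d>0$ and $\lambda\in[1,\infty]$, and suppose $P(z)<0$ for some real $z\in[1,\lambda]$. Then there is a system (2) that is not adaptively stabilisable and has all of the following properties:*

- *It satisfies Assumptions 1–4 with these exponents.*
- *It has two states, bounded $\Theta$ and $\mathbb U$, standard Gaussian noise, polynomially bounded basis functions and global excitation.*
- *Under any controls, $|X(t)|\le C\big(1+t+|x_0|+\sum_{s\le t}|W(s)|\big)^C$.*

This system satisfies Assumptions 1–5 and the global excitation assumption of [1], so those hypotheses do not compensate for a failure of (4). Sharpness is meant over the class of systems: an individual plant may be stabilisable beyond (4). We do not decide the case $\min_{[1,\lambda]}P=0$.

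## 4 Examples

All examples have non-degenerate Gaussian noise.

### 4.1 Example 1: Input-Constrained Linear System

The sub-sampled system of [1, Example 2] has the form

$$
X(t+1)=AX(t)+\mathcal RU(t)+W(t+1),\qquad |U(t)|\le u_{\max}.
$$

Let $\Theta$ consist of all pairs $(A,\mathcal R)$ with $A$ non-expansive and $\mathcal R$ of full row rank. Let $\alpha(x,\vartheta)$ be the radial saturation of $-\mathcal R^\dagger Ax$ at level $u_{\max}$, and let $h(x)=1+|x|$. Condition (6) is immediate.

Put $c=\min\{1,\sigma_{\min}(\mathcal R)u_{\max}\}$. The known-parameter prediction $m=Ax+\mathcal R\alpha(x,\vartheta)$ satisfies $|m|\le\max\{|x|-c,0\}$. For $|x|\ge c+\mathbb E|W|^2/c$, it follows that

$$
\mathbb E|m+W|\le(|m|^2+\mathbb E|W|^2)^{1/2}\le|x|-c/2.
$$

The centred variable $\xi=|m+W|-\mathbb E|m+W|$ satisfies $|\xi|\le|W|+\mathbb E|W|$. Hence $\mathbb Ee^{\eta\xi}\le e^{C\eta^2}$ for $\eta\in[0,1]$. For small $\eta=\eta(c)$, the function $V=e^{\eta h}$ therefore satisfies (7) with $\chi(r)=e^r$.

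Corollary 1 bounds all moments for every $u_{\max}>0$, with no injected noise. The high probability bounds in [1, 2] require the control authority to dominate the noise.

### 4.2 Example 2: Superlinear Growth, Matched and Unmatched

First consider $X(t+1)=\theta_*^\top\psi(X(t))+U(t)+W(t+1)$ in $\mathbb R^n$, with $|\psi_i(x)|\le C(1+|x|)^{b_i}$. Take $\alpha=-\vartheta^\top\psi(x)$, $h=1+|x|$, $\bar h=r$, $\bar t=1$ and a large constant $K$. A known-parameter trial ends at $W(1)$, so Assumptions 1–4 hold with $\lambda=\infty$. Under the Xie–Guo condition, the self-tuning regulator with $\vartheta_k=\hat\theta_k$ and $\rho$ close to one thus bounds all moments.

Now consider the unmatched system

$$
X_1(t+1)=X_2(t)+\theta_*|X_1(t)|^\beta+W_1(t+1),\qquad X_2(t+1)=U(t)+W_2(t+1),
$$

with $\theta_*\in\mathbb R$ and $1<\beta<2$. Define

$$
m=x_2+\vartheta|x_1|^\beta,\qquad \alpha=-\vartheta|m|^\beta,\qquad s(x)=1+|x_1|+|x_2|^{1/\beta},\qquad h=s^{2-\beta}.
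$$

Put $\kappa=4(1+|\vartheta|)$. For a trial that starts with $s(x)=s_0$, let the exit level correspond to $s=2\kappa^2s_0^\beta$. Let $\bar t$ be the least $t$ with $(\kappa s_0^\beta)^{(\beta-1)^{t-1}}\le2$, so that $\bar t\le C\ln(\kappa r)$.

Let $\bar w=\max\{1,\max_{t\le\bar t}|W(t)|\}$. At the known parameter,

$$
m(t)=\vartheta\big(|m(t-1)+W_1(t)|^\beta-|m(t-1)|^\beta\big)+W_2(t).
$$

Consequently, for $1\le t\le\bar t$,

$$
|m(t)|\le\kappa\big(|m(t-1)|^{\beta-1}\bar w+\bar w^\beta\big),\qquad s(X(t))\le\kappa\big(|m(t-1)|+\bar w\big).
$$

Set $m_*=(2\kappa\bar w)^{1/(2-\beta)}$ and $a_t=\max\{1,|m(t)|/m_*\}$. Then

$$
a_t\le a_{t-1}^{\beta-1},\qquad s(X(t))\le2\kappa m_*a_{t-1},\qquad |m(0)|\le\kappa s_0^\beta.
$$

If the trial exceeds its exit level, these inequalities force $a_0=1$. If it reaches its time limit, then $a_{\bar t-1}\le2$. In both cases $s(X(T))\le4\kappa m_*$. Therefore

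$$
h(X(T))\le\max\{r/2,\ 8\kappa^2\bar w\},
$$

which gives Assumption 3 with $K=C\kappa^C$. Assumption 4(i) holds for any $b_1>\beta^2/(2-\beta)$, and $P(z)=z^2-b_1z+b_1$ is positive when $b_1<4$. Theorem 1 thus applies for

$$
1<\beta<2\sqrt3-2\approx1.46.
$$

We do not claim that this range is optimal for this plant.

### 4.3 Example 3: Linear Growth with No Margin

Let $\Theta=\mathbb U=[-1,1]$, $\gamma\ge4$ and $\alpha(x,\vartheta)=\vartheta$. Consider

$$
\begin{aligned}
X_1(t+1)&=a(X(t))X_1(t)+W_1(t+1),\\
X_2(t+1)&=\min\{\gamma|X_2(t)|,|X_1(t)|\}+W_2(t+1),\\
X_3(t+1)&=(\theta_*-U(t))\max\{1,|X_2(t)|\}+W_3(t+1),
\end{aligned} \tag{8}
$$

where $a(x)=1/8$ if $|x_3|\le L$ and $a(x)=128\gamma^2$ otherwise. Take the threshold $L=\ln(2+|x_1|)$.

No fixed $\vartheta\ne\theta_*$ stabilises (8). From $(\gamma s,s,s)$ with $s$ large, $|X_3|$ grows exponentially with probability close to one, while the threshold grows only linearly in time. The gain $a$ then stays large.

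Now take $\vartheta=\theta_*$ and $h=1+|x|$. Over any fixed number of steps, $|W(t)|\le\frac12\ln r$ with probability tending to one as $r\to\infty$. On that event, for $t\ge1$,

$$
|X_1(t+1)|\le|X_1(t)|/8+C\sqrt r,\qquad |X_2(t+1)|\le|X_1(t)|+\ln r.
$$

Assumption 3(i) follows with $\bar h=Cr$ and a large constant $\bar t$. Assumptions 3(ii) and 4, with $\lambda=1$, follow from (6) as in the proof of Corollary 1. Algorithm 1 therefore bounds all moments. Theorem 2 is proved with the same system and a large constant threshold.

## 5 Proofs

### 5.1 Estimation, Change of Measure and Growth Lemmas

Let $\mathcal F_t$ be generated by both noise components up to time $t$. For trial $k$, define

$$
h_k=h(X(t_k)),\quad y_k=\ln h_k,\quad K_k=K(\vartheta_k),\quad Q_k=|\hat\theta_k-\theta_*|_{G_k}^2+K(\theta_*)+1,
$$

$$
\Delta_k=\ln\frac{\det(G_k+M_k)}{\det G_k},\qquad E_k=\sum_{t=t_k}^{t_{k+1}-1}|(\theta_*-\vartheta_k)^\top Z(t)|^2.
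$$

Let $\ell_k$ be the largest eigenvalue of $G_k^{-1/2}M_kG_k^{-1/2}$. Comparing $\vartheta_k$ with $\theta_*$ in step 2 of the algorithm gives

$$
K_k\le Q_k,\qquad |\vartheta_k-\theta_*|_{G_k}^2\le4Q_k,\qquad E_k\le4Q_k\ell_k\le4Q_ke^{\Delta_k}. \tag{9}
$$

The initial value of $Q_k$ is $Q_*:=|\theta_*|^2+K(\theta_*)+1$. The first lemma shows that forgetting contracts the normalised estimation error.

**Lemma 1.** *There are $\mathcal F_{t_{k+1}}$-measurable $\xi_k$ with $\mathbb E[e^{\xi_k}\mid\mathcal F_{t_k}]\le1$ and*

$$
Q_{k+1}\le\rho\big(Q_k+n\sigma^2\Delta_k+2\sigma^2\xi_k\big)+(1-\rho)Q_*.
$$

*Proof.* Put $S_k=G_k(\hat\theta_k-\theta_*)$. Let $G_k'=G_k+M_k$ and $S_k'=S_k+\sum_tZ(t)W(t+1)^\top$, with the sum over trial $k$. From (3),

$$
(S_{k+1},G_{k+1})=\rho(S_k',G_k')+(1-\rho)(-\theta_*,I).
$$

The map $(S,G)\mapsto|S|_{G^{-1}}^2$ is jointly convex. The stated inequality therefore holds with

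$$
\xi_k:=\frac{|S_k'|^2_{(G_k')^{-1}}-|S_k|^2_{G_k^{-1}}}{2\sigma^2}-\frac n2\Delta_k.
$$

For $\Phi\in\mathbb R^{d\times n}$, let

$$
F_\Phi(S,G)=\exp\Big(\sigma^{-2}\big(\operatorname{tr}(\Phi^\top S)-\tfrac12|\Phi|_G^2\big)\Big).
$$

Sub-Gaussianity and optional stopping give $\mathbb E[F_\Phi(S_k',G_k')\mid\mathcal F_{t_k}]\le F_\Phi(S_k,G_k)$. The Lebesgue integral of $F_\Phi(S,G)$ over $\Phi$ is a constant multiple of $(\det G)^{-n/2}\exp(|S|^2_{G^{-1}}/2\sigma^2)$. Integrating the inequality gives $\mathbb E[e^{\xi_k}\mid\mathcal F_{t_k}]\le1$. ∎

The next lemma takes the place of a robustness margin.

**Lemma 2.** *For $\mathcal F_{t_k}$-measurable $R,E\ge0$,*

$$
\mathbb P(h_{k+1}>R,\ E_k\le E\mid\mathcal F_{t_k})\le e^{E/2\sigma_0^2}\,\mathbf P_{\vartheta_k,X(t_k)}\big(h(X(T))>R\big)^{1/2}.
$$

*Proof.* Condition on $\mathcal F_{t_k}$. The actual trial is the known-parameter trial with each $W'(t+1)$ shifted by $e_t=(\theta_*-\vartheta_k)^\top Z(t)$, which is a function of the current state. Its likelihood ratio with respect to the known-parameter trial is $\mathcal L_1$, where

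$$
\mathcal L_j:=\exp\sum_{t<T}\Big(\frac{j\,e_t^\top W'(t+1)}{\sigma_0^2}-\frac{j^2|e_t|^2}{2\sigma_0^2}\Big).
$$

We have $\mathcal L_1^2=\mathcal L_2e^{E_k/\sigma_0^2}$. Since $T$ is bounded, $\mathcal L_2$ has mean one under the known-parameter law. The Cauchy–Schwarz inequality gives the result. ∎

The remaining two lemmas are deterministic.

**Lemma 3.** *Let $c\ge1$ and $0\le\bar y_1\le\dots\le\bar y_l$. If $v_1,\dots,v_l\in\mathbb R^d$ have entries $|v_{j,i}|\le ce^{b_i\bar y_j}$, then*

$$
\frac12\ln\det\Big(I+\sum_{j=1}^lv_jv_j^\top\Big)\le\sum_{i=1}^{\min(d,l)}b_i\bar y_{l+1-i}+d\ln\big(cd(l+d)\big).
$$

*Proof.* By the Cauchy–Binet formula, the determinant is the sum of the squares of all $\binom{l+d}{d}$ square minors of $[v_1\ \cdots\ v_l]$, including the empty minor. Each minor has at most $d!$ terms. By the rearrangement inequality, each term has modulus at most $c^d\exp(\sum_ib_i\bar y_{l+1-i})$. ∎

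Put $B:=\sum_ib_i$ and $\Lambda:=\min\{\lambda,B+1\}$.

**Lemma 4.** *Under (4), there are $\epsilon\in(0,1]$ and $C_1\ge1$, depending only on $(b,\lambda)$, with the following property. Let $1=u_0\le u_1\le\cdots$ be a finite sequence, and set $u_j=0$ for $j<0$. If every index $l\ge1$ satisfies*

$$
\sum_{j=1}^lu_j\le\sum_{i=1}^db_iu_{l-i}+l\epsilon,\qquad u_l\le\Lambda u_{l-1}+\epsilon, \tag{10}
$$

*then all terms are at most $C_1$. When $\Lambda=B+1$, the second inequality follows from the first.*

*Proof.* For $\epsilon\le1$, the first inequality gives $u_l\le Bu_{l-1}+\epsilon$. This proves the last sentence and shows that $u_l\le(B+1)^l$. It is therefore enough to find $L$ such that (10), with $\epsilon=1/L$, has no solution $u_1,\dots,u_L$.

Suppose there is no such $L$. A diagonal argument gives an infinite non-decreasing sequence that satisfies (10) with $\epsilon=0$. Let $z=\limsup_lu_l^{1/l}\in[1,\Lambda]$. By (4) and continuity, there is $\eta\in(0,1)$ such that

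$$
\frac s{s-1}-\sum_ib_is^{-i}=\frac{P(s)}{(s-1)s^d}\ge\eta\qquad\text{for } 1<s\le\Lambda+\eta.
$$

Fix $s\in(z,\Lambda+\eta]$, and put $F_a=\sum_{l\ge a}u_ls^{-l}<\infty$ for $a\ge1$. Multiply the first inequality in (10) by $s^{-l}$ and sum over $l\ge a$. Since the sequence is non-decreasing,

$$
\frac s{s-1}F_a\le\sum_ib_i\big(s^{-i}F_a+i\,u_as^{-a}\big).
$$

Hence $\eta F_a\le(dB+1)(F_a-F_{a+1})$. It follows that $F_a$ decays geometrically with ratio at most $1-\eta/(dB+1)$, and so

$$
z\le\Big(1-\frac\eta{dB+1}\Big)s.
$$

Letting $s\downarrow z$ gives a contradiction. ∎

### 5.2 Stability Guarantees

With $\epsilon$ and $C_1$ from Lemma 4, fix

$$
\delta=\frac\epsilon{B+12},\qquad C_2=2B(C_1+1)+2,\qquad C_3=2C_2+6,
$$

$$
\rho_0=e^{-\delta/(C_3+1)},\qquad C_*=\mu(C_1+1)+1.
$$

Call a time $t$ a *$Y$-point* if $t=t_k$ for some $k$ with $y_k\le Y$ and $Q_k\le Y$.

**Proposition 1.** *Suppose the hypotheses of Theorem 1 hold and $\rho\in[\rho_0,1)$. For every $q>0$, there is $Y_0$, independent of $x_0$, such that the following holds for all $Y\ge Y_0$ and $t\ge0$. On the event that $t$ is a $Y$-point, with conditional probability at least $1-e^{-qY}$ given $\mathcal F_t$, there is a $(Y/2)$-point $t'\in(t,t+e^{C_*Y}]$ such that $h(X(s))\le e^{C_*Y}$ for all $s\in[t,t']$.*

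*Proof.* Renumber the trials so that $t=t_0$. Put $N=\lceil C_3Y\rceil$, so that $\rho^N\ge e^{-\delta Y}$. Let $m$ be the first $k\le N$ with $y_k>(C_1+1)Y$, and let $m=N$ if there is none.

We exclude four events, each of conditional probability at most $e^{-(q+1)Y}$ for large $Y$, and argue deterministically outside them. Here $C$ may depend on $q$, $\rho$, the design and the plant, but not on $Y$, $t$ or $x_0$.

*Step 1: total error and information.* We have $\rho(G_k+M_k)\preceq G_{k+1}\preceq G_k+M_k$ and $G_0\succeq I$. Put $\Sigma=\sum_{k\le m}Q_k$. Assumption 4(i) and (9) give

$$
\sum_{k<m}\Delta_k\le d\ln\Big(1+\sum_{k<m}\operatorname{tr}M_k\Big)+d\delta Y\le CY+d\ln\Sigma.
$$

The process $\exp(\sum_{k<j}\xi_k)$ is a non-negative supermartingale. By Ville's inequality, we may exclude the event that some partial sum exceeds $(q+1)Y$. Summing Lemma 1 then gives $(1-\rho)\Sigma\le CY+C\ln\Sigma$. Hence there is a deterministic constant $A\ge1$ such that

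$$
\sum_{k\le m}Q_k+\sum_{k<m}\Delta_k\le AY. \tag{11}
$$

By Assumption 1, the first $m$ trials last at most

$$
\sum_{k<m}K_kh_k^\mu\le AYe^{\mu(C_1+1)Y}\le e^{C_*Y} \tag{12}
$$

steps. The same quantity bounds the gauge at all times in $[t_0,t_m)$.

*Step 2: few trials fail.* Say that trial $k$ *fails* if $y_k>Y/4$ and it is not successful. Put $H=2A(A+1)/\delta^2$. Call a failed trial *unlucky* if $Q_k\le H$ and $\Delta_k\le H$. By (9) and Lemma 2, the conditional probability given $\mathcal F_{t_k}$ that trial $k$ is unlucky is at most

$$
\bar\pi:=\exp(2He^H/\sigma_0^2)\,\pi_H(e^{Y/4})^{1/2}.
$$

This tends to zero as $Y\to\infty$, by Assumption 3(i). The probability that at least $Y/H$ of the first $N$ trials are unlucky is therefore at most $2^N\bar\pi^{Y/H}\le e^{-(q+1)Y}$ for large $Y$. Exclude this event.

By (11), at most $(A+1)Y/H$ of the first $m$ trials then fail. Using $\ln x\le\sqrt x$ and the Cauchy–Schwarz inequality,

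$$
\sum_{k<m,\ k\text{ fails}}\ln(2Q_k)\le\sqrt{\frac{(A+1)Y}{H}\cdot2AY}=\delta Y. \tag{13}
$$

Each summand exceeds $1$, so at most $\delta Y$ of these trials fail.

Call trial $k$ a *jump* if $h_{k+1}>2Q_kh_k$ and $y_{k+1}>Y/3$. Put $\hat y_k=\max\{y_k,Y/3\}$. For large $Y$ we have $Y/4+\ln(2AY)\le Y/3$. Every trial $k<m$ that is not a jump therefore satisfies

$$
\hat y_{k+1}\le\hat y_k+\mathbf 1\{k\text{ fails}\}\ln(2Q_k). \tag{14}
$$

*Step 3: jumps are informative.* Let $R$ be a power of two. By Lemma 2 and Assumption 3(ii), the event

$$
\Big\{Q_k\le AY,\quad R\ge K_kh_k,\quad h_{k+1}>R,\quad E_k\le\frac{\sigma_0^2R^2}{2K_k}\Big\}
$$

has conditional probability at most $\sqrt{AY}\exp(-R^2/4AY)$. Exclude the union of these events over $k<N$ and $R\ge e^{Y/3}/2$. Its probability is doubly exponentially small in $Y$.

For a jump $k<m$, choose the power of two $R\in[h_{k+1}/2,h_{k+1})$. Then (9) gives $\ell_k\ge\sigma_0^2h_{k+1}^2/(32Q_k^2)$, and hence

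$$
\tfrac12\ln\ell_k\ge y_{k+1}-\delta Y. \tag{15}
$$

Finally, exclude the event that $|W(s)|>Y$ for some $s\in(t,t+e^{C_*Y}]$. If $\lambda<\infty$, Assumption 4(ii), (11) and (12) now give

$$
y_{k+1}\le\lambda y_k+\delta Y\qquad\text{for } k<m. \tag{16}
$$

*Step 4: the determinant inequality.* Let $\zeta_k$ be a unit eigenvector of $G_k^{-1/2}M_kG_k^{-1/2}$ for $\ell_k$, and put $v_k=\sqrt{\ell_k}\,G_k^{1/2}\zeta_k$. Then $v_kv_k^\top\preceq M_k$ and $|v_k|^2_{G_k^{-1}}=\ell_k$. In particular, $|v_{k,i}|\le\sqrt{AY}e^{b_iy_k}$ for $k<m$.

Take any jumps $k_1<\dots<k_l<m$, and let $\Gamma_j=I+\sum_{i\le j}v_{k_i}v_{k_i}^\top$. Since $G_{k_j}\succeq\rho^N\Gamma_{j-1}$,

$$
\ell_{k_j}\le e^{\delta Y}|v_{k_j}|^2_{\Gamma_{j-1}^{-1}}\le e^{\delta Y}\frac{\det\Gamma_j}{\det\Gamma_{j-1}}.
$$

Combine this with (15) and Lemma 3. For every non-decreasing sequence $\bar y_j\ge y_{k_j}$ and large $Y$, we obtain

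$$
\sum_{j=1}^l(y_{k_j+1}-2\delta Y)\le\sum_{i=1}^{\min(d,l)}b_i\bar y_{l+1-i}+\delta Y. \tag{17}
$$

*Step 5: the state does not escape.* Let $k_1<k_2<\cdots$ be the *record* jumps before $m$: those whose end level $y_{k+1}$ exceeds both $Y$ and the end levels of all earlier jumps. Put $u_0=1$ and $u_j=y_{k_j+1}/Y$. By (13) and (14), for $k\le m$,

$$
y_k\le(u_j+\delta)Y,\quad\text{where } j \text{ is the number of record jumps before trial } k. \tag{18}
$$

Apply (17) to the first $l$ record jumps, with $\bar y_j=(u_{j-1}+\delta)Y$. This gives the first inequality in (10), because $(2l+B+1)\delta\le l\epsilon$. If $\Lambda=\lambda$, then (16) and (18) give the second, because $(\Lambda+1)\delta\le\epsilon$. Otherwise the second follows from the first.

Lemma 4 and (18) now show that $y_k\le(C_1+\delta)Y$ for all $k\le m$. Hence $m=N$.

*Step 6: the state returns.* Apply (17) to all the jumps, with $\bar y_j=(C_1+1)Y$. Each jump ends above $Y/3\ge4\delta Y$, so

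$$
\sum_{k<N,\ k\text{ a jump}}y_{k+1}\le C_2Y.
$$

Together with (13) and (14), this bounds the sum of all increases of $\hat y_k$ by $(C_2+1)Y$.

Suppose that none of $t_1,\dots,t_N$ is a $(Y/2)$-point. By (11), at most $2A$ indices have $Q_k>Y/2$, and by Step 2 at most $Y$ trials fail. At least $N-1-2A-Y$ trials therefore start with $y_k>Y/2$ and succeed. Each of them lowers $\hat y_k$ by at least $\ln2$. Thus

$$
0\le\hat y_N\le(C_2+2)Y-(N-1-2A-Y)\ln2.
$$

Since $N\ge(2C_2+6)Y$, this is false for large $Y$. The required point $t'$ therefore exists. The bounds on $t'$ and on the gauge follow from (12) and Step 5. The four excluded events have total probability at most $4e^{-(q+1)Y}\le e^{-qY}$. ∎

*Proof of Theorem 1.* Take $q=(p+3)C_*$ in Proposition 1, and enlarge $Y_0$ so that $Y_0\ge Q_*$. Fix $t$ and $Y\ge Y_0$, and suppose that

$$
t\ge2h(x_0)^{2C_*}\quad\text{or}\quad Y\ge\ln h(x_0). \tag{19}
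$$

Put $\bar Y_j=2^jY$ and $\tau_j=e^{C_*\bar Y_j}$. Call a time *$j$-bad* if it is a $\bar Y_j$-point at which the conclusion of Proposition 1, applied with $\bar Y_j$, fails. Let $\mathcal B$ be the event that, for some $j\ge0$, there is a $j$-bad time in $[t-2\tau_{j+1},t]$. Then

$$
\mathbb P(\mathcal B)\le\sum_{j\ge0}3e^{-(q-2C_*)\bar Y_j}\le6e^{-(p+1)C_*Y}.
$$

We show that $h(X(t))\le\tau_0$ outside $\mathcal B$. Define $s_0=t$ and $s_j=s_{j-1}-\tau_j$, so that $t-s_j\le2\tau_j$. Let $J$ be the largest $j$ with $s_j\ge0$. Then $t<2e^{2C_*\bar Y_J}$. By (19), time $0$ is therefore a $\bar Y_J$-point, and it lies in $(s_{J+1},s_J]$.

Suppose that $(s_{j+1},s_j]$ contains a $\bar Y_j$-point, and let $s$ be the last one. It is not $j$-bad, so Proposition 1 provides a $(\bar Y_j/2)$-point $s'\in(s,s+\tau_j]$. This is also a $\bar Y_j$-point, so $s'>s_j$ by the choice of $s$.

If $j\ge1$, then $s'$ is a $\bar Y_{j-1}$-point in $(s_j,s_{j-1}]$, and we can repeat the argument. At $j=0$ we obtain $s\le t<s'$, and hence $h(X(t))\le\tau_0$.

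Writing $R=e^{C_*Y}$, we have proved that

$$
\mathbb P(h(X(t))>R)\le6R^{-p-1}\qquad\text{for } R\ge e^{C_*Y_0},
$$

provided that $t\ge2h(x_0)^{2C_*}$ or $R\ge h(x_0)^{C_*}$. Integrating this tail bound completes the proof. ∎

*Proof of Corollary 1.* Take $\bar h=2\kappa^2r$, $\bar t=\lceil r^{q+1}\rceil$ and $K=C(\kappa+|\vartheta|)^C$ with $C$ large. Enlarge $\mu$ if necessary.

Suppose $\kappa\le H$ and $r$ is large. On $\{h>r/2\}$ we have $V_\vartheta\ge2\kappa^2$. By (7), the process $(1-1/2\kappa)^{-t}V_\vartheta(X(t))$, stopped at $T$, is then a supermartingale under $\mathbf P_{\vartheta,x}$. The probability of an unsuccessful trial is at most

$$
\frac{\chi(\kappa r)}{\chi(2\kappa r)}+\chi(\kappa r)e^{-\bar t/2\kappa}.
$$

This tends to zero uniformly over $\kappa\le H$, which proves Assumption 3(i).

Before a trial ends, its gauge is at most $\bar h$. Hence (6) gives Assumption 4(i) with $b_i=(3q+1)/2$, as well as

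$$
h(X(T))\le2\kappa^3(1+|\theta|)r+\kappa\max_{t\le T}|W(t)|.
$$

This is Assumption 4(ii) with $\lambda=1$. For $\theta=\vartheta$ and $R\ge Kr$, it also gives

$$
\mathbf P_{\vartheta,x}(h(X(T))>R)\le2R^{q+1}\,\mathbb P(|W|>R/2\kappa)\le Ke^{-R^2/K},
$$

which is Assumption 3(ii). Since $P(1)=1$, Theorem 1 applies. ∎

### 5.3 Impossibility Results

In both constructions, $\Theta=\mathbb U$ is the unit ball of $\mathbb R^d$, the policy is $\alpha(x,\vartheta)=\vartheta$, and $W\sim\mathcal N(0,I)$. The parameter enters only the last coordinate:

$$
X_n(t+1)=(\theta_*-U(t))^\top\psi(X(t))+W_n(t+1).
$$

Fix a controller, and draw $\theta_*\sim\mathcal N(0,I/9d)$ independently of the noise and the seed. Given the seed and $X(0),\dots,X(t)$, Bayes' formula shows that $\theta_*$ is Gaussian with precision matrix

$$
\Pi(t)=9dI+\sum_{s<t}Z(s)Z(s)^\top.
$$

Thus $X_n(t+1)$ is conditionally Gaussian with variance $1+|Z(t)|^2_{\Pi(t)^{-1}}$, and

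$$
\mathbb P\big(|X_n(t+1)|\le R\mid\text{seed},X(0),\dots,X(t)\big)\le R/|Z(t)|_{\Pi(t)^{-1}}. \tag{20}
$$

Since $\mathbb P(|\theta_*|>1)\le1/9$, it suffices to show that $|X(t)|\to\infty$ with probability at least $2/3$ under this prior.

*Proof of Theorem 2.* Use (8) with a constant threshold $L\ge1$ and $\gamma=1600L$. The gain $a$ now depends only on $x_3$. Choose $L$ so large that

$$
(128\gamma^2)^p\,\mathbb P(|W_3|>L)\le8^{-p}.
$$

Condition (6) is clear, and global excitation holds because $d=1$ and $\psi\ge1$.

Define

$$
V(x)=1+|a(x)x_1|^p+\tfrac14\,16^{-p}|x_2|^p+|x_3|^p.
$$

This function is comparable to $(1+|x|)^p$. At the known parameter the next value of $x_3$ is $W_3$, so the next value of $a^p$ has mean at most $2\cdot8^{-p}$. Using independence, $|u+v|^p\le2^p(|u|^p+|v|^p)$ and $|x_1|\le8|a(x)x_1|$, we obtain

$$
\mathbb E\,V(g_\vartheta(x,\vartheta,W))\le\big(2\cdot4^{-p}+\tfrac14\big)|a(x)x_1|^p+C\le\tfrac34V(x)+C.
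$$

This proves (7) with $\chi(r)=r^p$.

Now start from $x_0=(\gamma^2,\gamma,2L)$. Call $t$ a *pass* if $|X_3(t)|\le L$. Call the path *regular up to $t$* if, for every $1\le j\le t$, we have $|W_1(j)|,|W_2(j)|\le10\cdot2^j$ and at most $j/2$ of the times $1,\dots,j$ are passes. This property is determined by the observed states. We claim that it implies, for $1\le j\le t$,

$$
X_1(j)\ge\gamma^2(2\gamma)^j,\qquad \tfrac\gamma2X_2(j-1)\le X_2(j)\le2\gamma X_2(j-1). \tag{21}
$$

Indeed, the inequalities at earlier times give $\gamma X_2(j-1)\le X_1(j-1)$. The noise bounds then give the claim for $X_2(j)$, and also $X_1(j)\ge\frac12a(X(j-1))X_1(j-1)$. At most half of the first $j$ factors $a/2$ equal $1/16$, and the others equal $64\gamma^2$. Their product is at least $(2\gamma)^j$, which proves (21) by induction.

On a path that is regular up to $t$, (21) gives

$$
\Pi(t)\le9+5X_2(t)^2/\gamma^2\le16X_2(t)^2/\gamma^2.
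$$

By (20), time $t+1$ is then a pass with conditional probability at most $4L/\gamma=1/400$. The probability that regularity is first lost at time $t$ through too many passes is therefore at most $2^t400^{-t/2}=10^{-t}$. The probability that a noise bound is ever violated is less than $1/100$.

The path is thus regular forever with probability at least $1-1/9-1/100>2/3$. On this event, $X_1(t)\to\infty$. ∎

*Proof of Theorem 3.* Let $P(z)<0$, so that $z>1$. Choose $a_1>\dots>a_d>0$ with $a_i<b_i$ and

$$
\eta:=(z-1)\sum_ia_iz^{-i}-z>0.
$$

Choose $\nu\ge2$ with $\nu\eta\ge2$ and $2a_i+1/\nu\le2b_i$ for all $i$. Put $\omega=\nu z+b_1+2$. For $k\ge k_0$, define

$$
n_k=\lceil\exp(z^k)\rceil,\qquad R_k=n_k^\nu,\qquad \phi_k=(R_k^{a_1},\dots,R_k^{a_d})^\top.
$$

Take $k_0$ so large that, for all $k\ge k_0$, we have $n_{k+1}\ge n_k+2$ and

$$
(i+1)^\omega-i^\omega>2R_{k+1}\qquad\text{for all } i\ge n_k. \tag{22}
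$$

*The system.* The first coordinate stores a counter. Let $i(x)$ be the integer $i\ge0$ for which $i^\omega$ is nearest to $x_1$, taking the smaller in a tie. Call $x$ *cleared* if $i(x)=n_k+1$ and $|x_2|\le R_{k+1}$ for some $k$. The dynamics are

$$
x_1^+=w_1+\begin{cases}0,&x\text{ cleared},\\(i(x)+1)^\omega,&\text{otherwise},\end{cases}\qquad x_2^+=(\theta_*-u)^\top\psi(x)+w_2,
$$

$$
\psi(x)=e_{\lfloor x_2\rfloor\bmod(d+1)}+\sum_{k\ge k_0}\mathbf 1\{i(x)=n_k\}\phi_k.
$$

Here $e_0=0$, and $e_1,\dots,e_d$ is the standard basis. The counter thus advances until the controller passes an accuracy test at one of the values $n_k$.

We have $i(x)\le2|x|$ and $i(x^+)\le i(x)+1+2|w|$. Also $|\psi(x)|+|x^+|\le C(1+i(x))^C+|w|$. These inequalities give the polynomial bounds in the theorem.

Given $W_1$, each residue of $\lfloor x_2+W_2\rfloor$ has probability bounded below, uniformly in $x$. For a unit vector $\zeta$, at least one residue gives $|\zeta^\top\psi(x+W)|\ge1/(2\sqrt d)$. Global excitation follows.

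*The assumptions.* If $x$ is cleared with $i(x)=n_k+1$, put $k(x)=k$. Otherwise let $k(x)$ be the least $k\ge k_0$ with $n_k\ge i(x)$. Take $K$ to be a large constant, and set

$$
h(x)=\max\{R_{k(x)},|x|^{1/(\omega+1)}\},\qquad \bar h=r,\qquad \bar t=\lceil r^{1/\nu}\rceil+2.
$$

Assumptions 1 and 2 hold with $\mu=\omega+1$. The following fact is a consequence of (22) and the definitions.

> **(F)** Let $R_k\le R<R_{k+1}$ and $|w|\le R$. If $k(x)\le k$, or if $x$ is cleared, then $i(x^+)\le n_k+1$. If in addition $u=\theta_*$, then $h(x^+)\le R$.

For the second assertion, note that $|x_2^+|\le R<R_{k+1}$, so that $k(x^+)\le k$. Moreover, $|x^+|\le R^\omega+R\le R^{\omega+1}$.

By (F), a known-parameter trial ends above $R\ge r$ with probability at most $\bar t\,\mathbb P(|W|>R)$. This gives Assumption 3(ii).

For Assumption 3(i), let $r$ be large and suppose that all noise values in the trial have norm at most $r/2$. This event has probability tending to one. By (F) with $R=r$, the gauge stays at most $r$, so the counter stays at most $r^{1/\nu}+1$. By (F) with $R=r/2$, together with (22), each step either ends the trial successfully or increases the counter by exactly one. The trial therefore succeeds within $\bar t$ steps.

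During any trial, $|\psi_i|\le2r^{a_i}$. Since $2a_i+1/\nu\le2b_i$, Assumption 4(i) follows. Finally, apply (F) to the last step with $R=\max\{r,\max_t|W(t)|\}$. As $R_{k+1}\le2^\nu R_k^z$ and $|X(T)|\le CR^\omega$, we obtain $h(X(T))\le CR^z$. This gives Assumption 4(ii), because $z\le\lambda$.

*Divergence.* Put $\Gamma_k=I+\sum_{j=k_0}^k\phi_j\phi_j^\top$. As $k\to\infty$,

$$
\tfrac12\ln\det\Gamma_k=\nu z^k\Big(\sum_ia_iz^{1-i}+o(1)\Big).
$$

The upper bound is Lemma 3 with $a$ in place of $b$. For the lower bound, consider the minor formed by $\phi_{k-d+1},\dots,\phi_k$. Since the $a_i$ are distinct, one permutation dominates all the others. Taking the ratio of consecutive determinants gives

$$
\ln|\phi_k|_{\Gamma_{k-1}^{-1}}=\nu z^k(z+\eta+o(1)). \tag{23}
$$

Start from $x_0=(n_{k_1}^\omega,0)$ with $k_1$ large. Call the path *on schedule up to $t$* if $i(X(s))=n_{k_1}+s$ for all $s\le t$. If this holds and $i(X(t))=n_k$, then

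$$
\Pi(t)\preceq Cn_k\Gamma_{k-1},\qquad |Z(t)-\phi_k|\le1.
$$

By (20), (23) and $\nu\eta\ge2$, the conditional probability that $|X_2(t+1)|\le R_{k+1}$ is then at most $\exp(-z^k)$ for large $k$.

The path can leave the schedule only after such a test is passed, or when $|W_1|\ge i$ at some counter value $i$. The total probability of these events is at most

$$
\sum_{k\ge k_1}e^{-z^k}+\sum_{i\ge n_{k_1}}i^{-2},
$$

which is less than $1/3$ for large $k_1$. This choice of $k_1$ does not depend on the controller. A path that stays on schedule has $X_1(t)\to\infty$. ∎

## 6 Conclusion

For linearly parameterised systems with a Gaussian noise component, suitable tail bounds on the known-parameter loops can replace excitation, matching and robustness to parameter error. Under the growth condition (4), certainty equivalence with discounted least squares bounds every moment of the state. The condition is sharp over the class considered apart from its boundary case, and it always holds for the at most exponentially unstable systems of Corollary 1. For those systems, Lyapunov functions of rapid growth suffice, while no fixed polynomial growth rate does. The boundary case, bounded noise and regionally stabilisable plants are not covered by these results.

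## References

[1] S. Siriya, J. Zhu, D. Nešić and Y. Pu. A framework for adaptive stabilisation of nonlinear stochastic systems. arXiv:2511.17436, 2025.

[2] S. Siriya, J. Zhu, D. Nešić and Y. Pu. Stability bounds for learning-based adaptive control of discrete-time multi-dimensional stochastic linear systems with input constraints. arXiv:2304.00569, 2023.

[3] C. Lei, S. Siriya, D. Nešić and Y. Pu. Non-asymptotic bounds of learning-based linear MPC with input constraints and unbounded stochastic noise. arXiv:2607.13513, 2026.

[4] L. Guo. On critical stability of discrete-time adaptive nonlinear control. *IEEE Transactions on Automatic Control*, 42(11), 1997.

[5] L.-L. Xie and L. Guo. Fundamental limitations of discrete-time adaptive nonlinear control. *IEEE Transactions on Automatic Control*, 44(9), 1999.

[6] C. Li, L.-L. Xie and L. Guo. A polynomial criterion for adaptive stabilizability of discrete-time nonlinear systems. *Communications in Information and Systems*, 6(4), 2006.

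[7] C. Li and J. Lam. Stabilization of discrete-time nonlinear uncertain systems by feedback based on LS algorithm. *SIAM Journal on Control and Optimization*, 51(2), 2013.

[8] Z. Liu and C. Li. Stabilizability theorems on discrete-time nonlinear uncertain systems. ar​Xiv:2007.11122, 2020.

[9] Z. Liu. A polynomial criterion for adaptive stabilization of discrete-time stochastic nonlinear systems with an unknown input gain. arXiv:2610.26665, 2026.

[10] Z. Liu. A game-theoretic characterization of feedback capability for fully coupled vector-valued nonparametric systems. arXiv:2608.08028, 2026.

[11] N. M. Boffi, S. Tu and J.-J. E. Slotine. Regret bounds for adaptive nonlinear control. arXiv:2011.13101, 2020.

[12] I. Karafyllis and M. Krstić. Adaptive certainty-equivalence control with regulation-triggered finite-time least-squares identification. *IEEE Transactions on Automatic Control*, 63(10), 2018.

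[13] L. Zhang, B. Wahlberg and S. Zhang. Stochastic adaptive control for systems with nonlinear parameterization: almost sure stability and tracking. arXiv:2604.06980, 2026.

[14] H. Li. Adaptive control for general nonlinear stochastic systems. arXiv:2610.35182, 2026.

[15] Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *Advances in Neural Information Processing Systems*, 2011.

[16] S. Kakade, A. Krishnamurthy, K. Lowrey, M. Ohnishi and W. Sun. Information theoretic regret bounds for online nonlinear control. *Advances in Neural Information Processing Systems*, 2020.
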